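\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Prior probabilities determine optimal neural populations:\\ sharp limits for arbitrary unimodal tuning curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how well $N$ independent Poisson neurons with unimodal tuning curves can represent a scalar
stimulus using $R$ spikes on average. Ganguli and Simoncelli found that optimal cell density and gain are powers of the
prior, by optimizing an approximate Fisher information over warped copies of one tuning curve. We remove both the warping
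assumption and the reliance on Fisher information. For a continuous positive prior $p$ on an interval, and large $N$ and
$R$, the greatest mutual information is $\log(2N\sqrt R)+o(1)$ if and only if $\log\log N=o(R)$. The least mean squared
error is asymptotic to $3(\int\!\sqrt p)^4/(16\pi^2N^2R)$ if and only if $\log N=o(R)$. Corresponding results hold for
every $L^q$ error and for the family of Fisher objectives. Every sequence of populations that attains one of these limits
obeys the power laws, and also a new law for the distribution of its total firing rate. With at most $2\log N$ spikes, by
contrast, the gain that minimizes squared error is asymptotically flat whatever the prior.
\end{abstract}

\section{Introduction}
The efficient coding hypothesis holds that a sensory system spends its neurons and spikes according to the statistics of
its environment \cite{Attneave,Barlow}. To obtain predictions from it, one must choose a class of codes and a measure of
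performance. Both are usually chosen for tractability, and it can be hard to tell whether a prediction comes from
efficiency or from those choices.

Early solutions matched the dynamic range of a neuron \cite{Laughlin}, or the spacing of a population \cite{Brunel}, to
the prior. Ganguli and Simoncelli \cite{GS12,GS14} allocated neurons and spikes jointly, and found that cell density, gain
and discrimination threshold are powers of the prior. Their populations are obtained by warping and rescaling a lattice of
identical curves that tile the stimulus axis, and their objectives are functionals of an approximate Fisher information.
They note that the optima of these objectives need to be close to those of the true ones. Later work placed the budget
directly on Fisher information \cite{WeiStocker,Morais}, optimized monotonic curves at low noise \cite{WSL,WWSL}, and
extended the warping to several dimensions \cite{Yerxa}.

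Optimizing Fisher information can be misleading, however. Bethge, Rotermund and Pawelzik \cite{Bethge} studied
Fisher-optimal curves for a flat prior and bounded firing rates, and showed that their true error can be poor (see also
\cite{Berens}). Exact objectives have been optimized in special classes, such as uniform Gaussian populations \cite{Harel}
and monotonic neurons with bounded rates \cite{Shao}. For homogeneous unimodal populations with a fixed peak rate, Kim,
Fiete and Schwab \cite{Kim} argued heuristically and numerically that trials without spikes add a factor $\log N$ to the
$N^{-2}$ scaling of squared error. We know of no earlier determination of the optimal information or error over all
unimodal populations with a mean spike budget, or of the structure of the populations that attain it.

Here, we solve these problems asymptotically. Each neuron may have its own shape, width, position and amplitude, and no
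tiling is assumed. We first solve the Fisher problem posed in \cite{GS12} over this class (Theorem~\ref{thm:fisher}). We
then treat exact decoding error and mutual information (Theorems~\ref{thm:risk} and \ref{thm:info}), and find precisely
how fast $R$ must grow with $N$ for the Fisher answer to be correct. In all three cases the power laws of \cite{GS12} are
necessary for attaining the limit. Tiling is not optimal: it loses a factor of more than three in the discrimax objective,
and more than four in the infomax objective.

\section{Encoding model and resources}
The stimulus $S$ has a continuous, strictly positive density $p$ on $[0,1]$. Given $S=s$, the spike counts
$\vec r=(r_1,\dots,r_N)$ are independent Poisson variables with means $h_n(s)$. A \emph{population} is a list of tuning
curves $h_n:[0,1]\to[0,\infty)$, each nondecreasing on $[0,s_n]$ and nonincreasing on $[s_n,1]$ for a preferred stimulus
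$s_n$, such that
\begin{equation}\label{budget}
\E\sum_{n=1}^N h_n(S)\le R .
\end{equation}
The curves may be discontinuous. A population is \emph{regular} if every $\sqrt{h_n}$ is absolutely continuous.

Density and gain are not parameters of this model, so we read them off the population. Put
\[
\mu_N=\frac1N\sum_n\delta_{s_n},\qquad x_n=\sqrt{h_n/R},\qquad \rho=\Big(\sum_n x_n^2\Big)^{1/2}.
\]
Thus $\mu_N$ is the distribution of preferred stimuli, $R\rho^2(s)$ is the total rate, and Eq.~\eqref{budget} says
$\E\rho^2\le1$. Inside expectations, functions of the stimulus are evaluated at $S$. Logarithms are natural, $H$ denotes
discrete or differential entropy, and $\Rightarrow$ denotes weak convergence.

\section{Objective functions}
The two exact measures of performance are the mutual information $I(S;\vec r)$ and the error of the best decoder,
\[
\mathcal E_q(h)=\inf_{\hat s}\ \E|\hat s(\vec r)-S|^q,\qquad q>0 .
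\]
A regular population also has a Fisher information, $I_f=4R\sum_n x_n'^2$, defined almost everywhere. It equals
$\sum_n h_n'^2/h_n$ where the rates are positive. We write the objectives of \cite{GS12} as power means, to be maximized:
\[
F_\alpha(h)=(\E I_f^\alpha)^{1/\alpha}\quad(\alpha\ne0),\qquad F_0(h)=\exp\E\log I_f .
\]
The cases $\alpha=0$ and $\alpha=-1$ are called \emph{infomax} and \emph{discrimax}. As in \cite{GS12}, we take
$\alpha<1/3$. For $\alpha>1/3$, a single bump of width $w\to0$ and height of order $R/w$ makes $F_\alpha$ diverge.

\section{How to optimize over all tuning curves?}
Our upper bounds rest on the fact that a unimodal curve passes through each level once going up and once going down. We
express this as an integral inequality, pair it with a pointwise Lagrangian bound, and then examine the case of equality.

\subsection{A constraint from unimodality}
For a regular population define the \emph{speed} $v=\frac1{2N}\sum_n|x_n'|$, so that $\sqrt{I_f}\le4N\sqrt R\,v$.
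Changing variables on either side of $s_n$ gives, for every Borel $\chi\ge0$,
\begin{equation}\label{cross}
\int_0^1\chi(x_n)\,|x_n'|\ud s\le2\int_0^\infty\chi(y)\ud y .
\end{equation}
Since $\rho\ge x_n$, it follows that
\begin{equation}\label{crosspop}
\int_0^1\chi(\rho)\,v\ud s\le\int_0^\infty\chi(y)\ud y\qquad\text{for nonincreasing }\chi\ge0 .
\end{equation}
The spike budget makes this constraint local. Call $\varphi(s,y)\ge0$ a \emph{test function} if it is continuous on
$[0,1]\times[0,\infty)$, nonincreasing in $y$, and zero for all $y$ beyond some $M$.

\begin{lemma}\label{lem:local}
For each test function, and any regular populations with $N\to\infty$,
\[
\int_0^1\varphi(s,\rho(s))\,v(s)\ud s\le\iint\varphi(s,y)\ud y\,\mu_N(\mathrm ds)+o(1).
\]
\end{lemma}
\begin{proof}
Fix $\eps>0$, and let $\omega$ be the modulus of continuity of $\varphi$. The set $\{x_n>\eps\}$ is empty or is an
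interval containing $s_n$. By the budget, it is longer than $\eps$ for at most $1/(\eps^3\min p)$ neurons. By
Eq.~\eqref{cross}, these contribute $O(1/N)$ to the left side. For every other neuron,
\[
\varphi(s,\rho)\le\varphi(s,x_n)\le\varphi(s_n,x_n)+\omega(\eps)\one\{x_n\le M\}+\|\varphi\|_\infty\one\{x_n\le\eps\}.
\]
Multiply by $|x_n'|/2N$, integrate using Eq.~\eqref{cross}, and sum. The error is at most
$M\omega(\eps)+\eps\|\varphi\|_\infty+O(1/N)$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Density, gain and amplitude}
The power laws of \cite{GS12}, normalized so that $\int d=\int pg=1$, are
\[
d=\frac{p^{\gamma}}{Z},\qquad g=\frac dp,\qquad\text{where}\quad\gamma=\frac{1-\alpha}{1-3\alpha},\quad Z=\int_0^1p^\gamma .
\]
The unrestricted solution has a third ingredient, the probability density on $y\ge0$ given by
\[
k(y)=k(0)\,(1+\theta y^2)_+^{-1/(2\alpha)},\qquad\theta=\frac{\alpha}{1-3\alpha},
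\]
with $k(y)=\sqrt{2/\pi}\,e^{-y^2/2}$ for $\alpha=0$. These are one-sided versions of the densities that maximize R\'enyi
entropy at a fixed second moment \cite{LYZ}. The case $\alpha=0$ also governs a single monotonic neuron with a mean rate
constraint \cite{WWSL}. Let $X$ have density $k$ and be independent of $S$. Appendix~\ref{app:lag} checks that $\E X^2=1$.

We say that a sequence of populations \emph{obeys the $\alpha$-laws} if
\begin{equation}\label{laws}
\mu_N\Rightarrow d(s)\ud s\qquad\text{and}\qquad (S,\rho(S))\Rightarrow\big(S,\sqrt{g(S)}\,X\big).
\end{equation}
The first statement is the power law for cell density. The second contains the power law for gain. Indeed, together with
$\E\rho^2\le1=\E[gX^2]$ it makes $\rho^2(S)$ uniformly integrable, and so
\[
\frac1R\int_B\sum_nh_n(s)\ud s\longrightarrow\int_Bg(s)\ud s\qquad\text{for every interval }B .
\]
It also specifies how the total rate fluctuates about this local average.

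\subsection{Solution for the Fisher objectives}
Define
\[
F_\alpha^*=K_\alpha RN^2Z^{(1-3\alpha)/\alpha},\quad K_\alpha=\frac{16(1+\theta)^{1/\alpha}}{k(0)^2}\quad(\alpha\neq0),
\qquad F_0^*=8\pi e\,RN^2e^{-2H(S)} .
\]

\begin{theorem}\label{thm:fisher}
Let $\alpha<1/3$, and consider all regular populations.
\begin{enumerate}
\item[(a)] As $N\to\infty$, $\sup_hF_\alpha(h)/F_\alpha^*\to1$. For $\alpha=0$, $\sup_hF_0(h)=F_0^*$ for every $N\ge1$ and
$R>0$.
\item[(b)] Every sequence with $N\to\infty$ and $F_\alpha(h)/F_\alpha^*\to1$ obeys the $\alpha$-laws, and satisfies
\[
\Big(S,\frac{I_f(S)}{16RN^2}\Big)\Rightarrow\Big(S,\frac{d^2(S)\,g(S)}{k^2(X)}\Big).
\]
\end{enumerate}
\end{theorem}

The upper bounds and part (b) are proved in Appendix~\ref{app:rigid}. The matching populations are built in
Appendix~\ref{app:build}: each neuron receives its own interval, on which $\sqrt{h_n}$ rises and falls along the quantile
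function of $k$. By part (b), the threshold $I_f^{-1/2}$ is in the limit proportional to $p^{1/(3\alpha-1)}$, as predicted
in \cite{GS12}, times a factor $k(X)$ whose distribution does not depend on the prior.

The theorem also measures the cost of tiling. Suppose that the integer translates of a unimodal prototype $h$ sum to one,
and that their Fisher informations sum to a constant $I_{\rm conv}$. Integrating over one period gives
$\sqrt{I_{\rm conv}}\le\int|(2\sqrt h)'|\le4$. The value of the solution in \cite{GS12} is $F_\alpha^*$ with $K_\alpha$
(or $8\pi e$) replaced by $I_{\rm conv}\le16$. For every such prototype, the true optimum is therefore larger by a factor
of at least $\pi e/2\approx4.27$ for infomax, and $\pi^2/3\approx3.29$ for discrimax.

\subsection{Solution for decoding error and mutual information}
Theorem~\ref{thm:fisher} does not by itself bound the exact objectives. Bayes decoders are biased, and a staircase tuning
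curve can carry much information while its Fisher information vanishes almost everywhere. In the other direction, a code
with large Fisher information may confuse the two flanks of a curve, or may produce no spikes at all. The next two theorems
account for all of these effects. Let $m_q=\E|G|^q$ for a standard Gaussian $G$.

\begin{theorem}\label{thm:risk}
Let $q>0$ and $\alpha=-q/2$. Let $N,R\to\infty$ along any sequence, and consider all populations.
\begin{enumerate}
\item[(a)] $\inf_h\mathcal E_q(h)\ge(1-o(1))\,m_q(F_\alpha^*)^{-q/2}$.
\item[(b)] $\inf_h\mathcal E_q(h)\sim m_q(F_\alpha^*)^{-q/2}$ if and only if $\log N=o(R)$.
\item[(c)] Every sequence with $\mathcal E_q(h)\sim m_q(F_\alpha^*)^{-q/2}$ obeys the $\alpha$-laws.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:info}
Let $R\to\infty$, let $N\ge2$ vary arbitrarily, and consider all populations.
\begin{enumerate}
\item[(a)] $\sup_hI(S;\vec r)\le\log(2N\sqrt R)+o(1)$.
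\item[(b)] $\sup_hI(S;\vec r)=\log(2N\sqrt R)+o(1)$ if and only if $\log\log N=o(R)$.
\item[(c)] Every sequence with $N\to\infty$ and $I(S;\vec r)=\log(2N\sqrt R)+o(1)$ obeys the $0$-laws.
\end{enumerate}
\end{theorem}

Attainment is proved in Appendix~\ref{app:build}, and the remaining statements in Appendices~\ref{app:window} and
\ref{app:exact}. There we cut the stimulus axis into short windows on which the responses are nearly Gaussian, and show
that the reciprocal widths of the windows satisfy the same constraint as the speed $v$.

Table~\ref{tab} collects the results. The information limit has a simple reading: $\log2N$ identifies one of the $2N$
flanks, and $\frac12\log R$ is the asymptotic capacity of one Poisson count with mean $R$ \cite{Lapidoth}. No arrangement
of overlapping curves does better. Parts (a) and (b) of Theorem~\ref{thm:info} extend to every atomless prior on the real
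line. Transforming $S$ by its distribution function makes it uniform, and preserves unimodality, the budget and the
information.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
&\bf Infomax&\bf Discrimax&\bf General\\ \hline
\bf Density $d$&$p$&$\propto p^{1/2}$&$\propto p^{(1-\alpha)/(1-3\alpha)}$\\
\bf Gain $g$&$1$&$\propto p^{-1/2}$&$\propto p^{2\alpha/(1-3\alpha)}$\\
\bf Amplitude law $k$&$\sqrt{2/\pi}\,e^{-y^2/2}$&$\frac1\pi\sqrt{(4-y^2)_+}$&$\propto(1+\theta y^2)_+^{-1/(2\alpha)}$\\
\bf Fisher constant&$8\pi e$&$16\pi^2/3$&$K_\alpha$\\
\bf Exact objective&$I=\log(2N\sqrt R)+o(1)$&$\mathcal E_2\sim\dfrac{3(\int\!\sqrt p)^4}{16\pi^2N^2R}$&
$\mathcal E_q\sim m_q(F^*_\alpha)^{-q/2}$\\
\bf Attained iff&$\log\log N=o(R)$&$\log N=o(R)$&$\log N=o(R)$\\ \hline
\end{tabular}
\caption{The optimum over all unimodal populations. The exponents in the first two rows are those of \cite{GS12}. In the
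last two rows, the general case is $q=-2\alpha>0$.}\label{tab}
\end{table}

\section{Extension to small spike budgets}
When spikes are scarce, the power law for gain itself fails, because avoiding silent trials takes priority over local
precision. This is the mechanism studied heuristically for homogeneous populations in \cite{Kim}.

\begin{proposition}\label{prop:flat}
Let $R\to\infty$ with $R\le q\log N$. If a sequence of populations has $\mathcal E_q$ within a constant factor of the
optimum, then $\E|\rho^2-1|\to0$.
\end{proposition}
\begin{proof}
Disjoint boxcar curves of width $1/N$ and height $R$ give $\mathcal E_q\le N^{-q}+e^{-R}\le2e^{-R}$. Our populations
therefore have decoders with error at most $ce^{-R}$, for a constant $c$. Writing $s_0=\hat s(\vec0)$ and counting only
silent trials, we get $\E[e^{-R\rho^2}|S-s_0|^q]\le ce^{-R}$. For $\delta,\eps>0$ it follows that
\[
\PP(\rho^2\le1-\delta)\le2\eps\max p+c\eps^{-q}e^{-\delta R}.
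\]
Hence $\E(1-\rho^2)_+\to0$. Finally, $\E\rho^2\le1$ gives $\E|\rho^2-1|\le2\E(1-\rho^2)_+$.
\end{proof}

Thus the gain that minimizes squared error is flat for $R\le2\log N$, and proportional to $p^{-1/2}$ when
$R/\log N\to\infty$.

\section{Discussion}
We have shown that the power laws of \cite{GS12} follow from unimodality, Poisson noise and the two resource limits alone,
once spikes are plentiful enough. They hold for exact information and error, and for every asymptotically optimal
population. In particular, the prior can be recovered from the preferred stimuli of any such population.

The tiling assumption does not survive. By Eq.~\eqref{laws}, the total rate of an optimal population fluctuates on a fine
scale, and for infomax its distribution is that of $R$ times a $\chi^2_1$ variable. Weak responses save spikes, but they
raise the risk of silence. This tradeoff produces the two thresholds. A silent trial costs an error of order one, against
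a target of order $(N\sqrt R)^{-q}$, whereas it costs only about $\log(N\sqrt R)$ in information.

Several limits of the analysis remain. The neurons are conditionally independent, so the correlated model of \cite{GS12} is
not covered. We impose no spontaneous activity or ceiling on firing rates. The error results assume a prior bounded away
from zero on an interval, and the limit theorems come without rates of convergence. We have also not determined the optimal
error constant when $R/\log N$ tends to a finite limit greater than $q$, the regime between Proposition~\ref{prop:flat} and
Theorem~\ref{thm:risk}(b).

\appendix
\section{The Lagrangian bound}\label{app:lag}
For $\alpha\ne0$,
\[
\frac{\mathrm d}{\mathrm dy}\Big[y(1+\theta y^2)^{1-1/(2\alpha)}\Big]=(1-y^2)(1+\theta y^2)^{-1/(2\alpha)} .
\]
The bracket vanishes at both ends of the support of $k$, because $\alpha<1/3$. Hence $\E X^2=1$, and
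$\int k^{1-2\alpha}=k(0)^{-2\alpha}(1+\theta)$. Both formulas also hold at $\alpha=0$. From
$\alpha(3\gamma-1)=\gamma-1$ we obtain
\begin{equation}\label{dg}
(d^2g)^\alpha=Z^{1-3\alpha}g .
\end{equation}
Let $f(z)=z^{2\alpha}/(2\alpha)$, or $f(z)=\log z$ if $\alpha=0$. This function is increasing and strictly concave, with
$f(0)=-\infty$ when $\alpha\le0$. Define
\[
v_*(s,y)=\frac{d(s)\sqrt{g(s)}}{k\big(y/\sqrt{g(s)}\big)}\in(0,\infty],\qquad
\varphi_*=p\,v_*^{2\alpha-1},\qquad f_*=\E f\big(v_*(S,\sqrt{g(S)}X)\big).
\]
The function $\varphi_*$ is continuous, nonnegative and nonincreasing in $y$. By Eq.~\eqref{dg},
\begin{equation}\label{const}
\int_0^\infty\varphi_*(s,y)\ud y=C:=Z^{1-3\alpha}k(0)^{-2\alpha}(1+\theta)\qquad\text{for every }s,
\end{equation}
and likewise $\E\,v_*^{2\alpha}(S,\sqrt gX)=C$. So $f_*=C/(2\alpha)$ for $\alpha\ne0$, and then
$F_\alpha^*=16RN^2C^{1/\alpha}$. For $\alpha=0$ we have $f_*=\frac12\log(\pi e/2)-H(S)$, and $F_0^*=16RN^2e^{2f_*}$.

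\begin{lemma}\label{lem:tangent}
There are a continuous function $a$ and a constant $\lambda>0$ such that, for all $s$ and all finite $y,z\ge0$,
\begin{equation}\label{tangent}
f(z)\le\frac{\varphi_*(s,y)}{p(s)}\,z+a(s)+\lambda y^2 ,
\end{equation}
with equality exactly when $z=v_*(s,y)$. Moreover, $f_*=C+\E a+\lambda$.
\end{lemma}
\begin{proof}
Take $\lambda=(1-2\alpha)Z^{1-3\alpha}k(0)^{-2\alpha}/(2-6\alpha)$. Take $a=\lambda g/\theta$ if $\alpha\ne0$, and
$a=\log(p/k(0))-1$ if $\alpha=0$. Where $v_*$ is finite, Eq.~\eqref{dg} and the formula for $k$ give
$f(v_*)-v_*f'(v_*)=a+\lambda y^2$. The right side of Eq.~\eqref{tangent} is then the tangent to $f$ at $v_*$. Where
$v_*=\infty$, we have $\alpha<0$ and $g+\theta y^2\le0$, so that $f(z)<0\le a+\lambda y^2$. For the last claim, take
expectations in the case of equality, with $y=\sqrt gX$.
\end{proof}

\section{Upper bound and necessity of the laws}\label{app:rigid}
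All three theorems use the following statement, with different choices of $\sigma$.

\begin{proposition}\label{prop:key}
Consider a sequence of regular populations, each with a measurable function $\sigma:[0,1]\to[0,\infty)$, such that
\begin{align}
&\textstyle\int(1+\rho^2)^{-b}\sigma\ud s=O(1)&&\text{for each }b>1/2,\label{S1}\\
&\textstyle\int\varphi(s,\rho)\,\sigma\ud s\le\int\varphi(s,\rho)\,v\ud s+o(1)&&\text{for each test function }\varphi.\label{S2}
\end{align}
If $N\to\infty$, or if $\alpha=0$, then $\limsup\E f(\sigma)\le f_*$. If $N\to\infty$ and $\E f(\sigma)\to f_*$, then
\[
\mu_N\Rightarrow d(s)\ud s,\qquad(S,\rho,\sigma)\Rightarrow\big(S,\ \sqrt g\,X,\ d\sqrt g/k(X)\big).
\]
\end{proposition}
\begin{proof}
\emph{Compactness.} Choose $\beta$ with $\max(0,2\alpha)<\beta<2/3$. For $t>0$ we have
$\sigma^\beta\le\sigma t^{\beta-1}+t^\beta$. Take $t=(1+\rho^2)^{1/\beta}$. Since $(1-\beta)/\beta>1/2$, Eq.~\eqref{S1} and
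the budget give $\E\sigma^\beta=O(1)$. Every subsequence therefore has a further subsequence along which
$\mu_N\Rightarrow\mu$ and $(S,\rho,\sigma)\Rightarrow(S,Y,V)$, with $V$ finite and $\E Y^2\le1$. The positive part of
$f(\sigma)$ is uniformly integrable, and Fatou's lemma applies to the negative part. Hence
$\limsup\E f(\sigma)\le\E f(V)$ along this subsequence.

\emph{The bound.} If $N\to\infty$, then Eq.~\eqref{S2}, Lemma~\ref{lem:local} and Fatou's lemma give
\begin{equation}\label{limit}
\E\Big[\frac{V\varphi(S,Y)}{p(S)}\Big]\le\iint\varphi(s,y)\ud y\,\mu(\mathrm ds)
\end{equation}
for all test functions. By monotone convergence, we may drop the requirement that $\varphi$ vanish for large $y$. Taking
$\varphi=\varphi_*$ and using Eqs.~\eqref{const} and \eqref{tangent}, we find
\begin{equation}\label{chain}
\E f(V)\le C+\E a+\lambda\E Y^2\le f_* .
\end{equation}
If $\alpha=0$, then $\varphi_*=k(y)$ does not depend on $s$. In that case Eq.~\eqref{crosspop} replaces
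Lemma~\ref{lem:local}, and no condition on $N$ is needed.

\emph{Equality.} Suppose that $N\to\infty$ and $\E f(\sigma)\to f_*$. Then each step of Eq.~\eqref{chain} is an equality.
So Eq.~\eqref{limit} is an equality for $\varphi_*$, and $V=v_*(S,Y)\in(0,\infty)$ almost surely. Applying
Eq.~\eqref{limit} to $(1-y/\eps)_+$ and letting $\eps\to0$ shows that $\PP(Y=0)=0$. Thus $(S,Y)$ lies almost surely in the
relatively open set $\Omega=\{y>0,\ v_*<\infty\}$.

On $\Omega$, $\varphi_*$ is positive, and $\partial_y\varphi_*$ is continuous and strictly negative. If $\xi$ is $C^1$ with
compact support in $\Omega$, then Eq.~\eqref{limit} applies to both $\varphi_*+\eps\xi$ and $\varphi_*-\eps\xi$ for small
$\eps$. Therefore
\[
\E\Big[\frac{v_*(S,Y)\,\xi(S,Y)}{p(S)}\Big]=\iint\xi\ud y\ud\mu .
\]
It follows that $(S,Y)$ has law $(p/v_*)\ud y\,\mu(\mathrm ds)$. Integrating out $y$ gives
$p\ud s=(p/d)\,\mu(\mathrm ds)$. Hence $\mu=d(s)\ud s$, and the conditional density of $Y$ is $k(y/\sqrt g)/\sqrt g$. All
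subsequential limits thus agree with the stated one.
\end{proof}

For Theorem~\ref{thm:fisher}, take $\sigma=\sqrt{I_f}/(4N\sqrt R)\le v$. Then Eq.~\eqref{S2} is immediate, and
Eq.~\eqref{S1} follows from Eq.~\eqref{crosspop}. The ratio $F_\alpha/F_\alpha^*$ is a continuous, strictly increasing
function of $\E f(\sigma)$, equal to one at $f_*$. This proves the asymptotic upper bound and part (b). For $\alpha=0$,
Eqs.~\eqref{tangent} and \eqref{crosspop} give
$\E\log\sigma\le\int k(\rho)v\ud s+\E a+\lambda\le f_*$ for every $N$.

\section{Populations that attain the limits}\label{app:build}
Let $Q$ be the quantile function of $k$. For $0<\nu<1$ and $\eps\ge0$, put $\psi(t)=\eps+Q(\nu t)$ on $[0,1]$. This
function is $C^1$ with $\psi'>0$. Since $\int_0^1Q(\nu t)^2\ud t<1$, we can take $\eps$ small enough that
$\int\psi^2+\tau_0/2\le1$, where $\tau_0=\eps^2\min g$.

Let $D(s)=N\int_0^sd$, and partition $[0,1]$ into cells $B_n=\{n-1\le D<n\}$, with $1\in B_N$. On $B_n$ set
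\[
t(s)=1-|2D(s)-2n+1|,\qquad g_n=\inf_{B_n}g,\qquad h_n(s)=Rg_n\psi^2(t(s)).
\]
The peak of $h_n$ divides $B_n$ into two \emph{flanks}. To distinguish them when $\eps>0$ and $N\ge2$, let neuron $n+1$
have rate $R\tau_0/2$ on the right flank of $B_n$ for each $n<N$, and let neuron $N-1$ have that rate on the left flank of
$B_N$. All other rates are zero. Every curve is unimodal, since $h_n\ge R\tau_0$ on $B_n$. The budget holds because
$pg_n\le d$ on $B_n$, and $t$ is uniformly distributed under the density $d$.

On $B_n$, the function $U=2\sqrt{h_n}$ satisfies
\[
|U'|=4N\sqrt R\,w,\qquad w(s):=d(s)\sqrt{g_n}\,\psi'(t(s)).
\]
As $N\to\infty$, $(S,t(S))\Rightarrow(S,T)$, with $T$ uniform and independent of $S$. Hence
$\E f(w)\to\E f(d\sqrt g\,\psi'(T))$. Since $Q'=1/k(Q)$ and $Q(T)$ has the law of $X$, a change of variables gives
\begin{equation}\label{attain}
\lim_{\nu\to1}\lim_{N\to\infty}\E f(w)=f_* .
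\end{equation}
For $\alpha=0$, we have $\E\log w=-H(S)+\int\log\psi'$ for every $N$, so the limit in $N$ is unnecessary.

\paragraph{Fisher objectives.} With $\eps=0$ the population is regular, and $I_f=16RN^2w^2$. Equation~\eqref{attain}
completes the proof of Theorem~\ref{thm:fisher}.

\paragraph{Decoding error.} Fix $\nu$ and $\eps>0$. Identify the cell by the neuron whose count exceeds $3R\tau_0/4$, and
the flank by whether any other neuron fires. At most two rates are nonzero at any stimulus. By the Chernoff bound, this
rule fails with probability at most $3e^{-cR}$, where $c>0$ does not depend on $N$.

If $r$ is Poisson with mean $m\to\infty$, then $2\sqrt r-2\sqrt m\Rightarrow G$. All absolute moments converge too, because
$|2\sqrt r-2\sqrt m|\le2|r-m|/\sqrt m$. Given the true flank, estimate $s$ by clipping $2\sqrt{r_n}$ to the closed range of
$U$ on that flank and inverting $U$. By the mean value theorem,
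\[
|\hat s-s|\le|2\sqrt{r_n}-U(s)|\,/\,|U'(\tilde s)|
\]
for some $\tilde s$ between $s$ and $\hat s$. We have $|\tilde s-s|=O(1/N)$, and $|t(\tilde s)-t(s)|=O(R^{-1/2})$ in
probability. So $U'(s)/U'(\tilde s)$ is bounded and tends to one in probability, uniformly in $s$. The loss is at most one
when the flank is misidentified. Therefore
\[
\mathcal E_q\le(m_q+o(1))\,(4N\sqrt R)^{-q}\,\E w^{-q}+3e^{-cR}.
\]
If $\log N=o(R)$, the last term is negligible. Equation~\eqref{attain} now shows that the bound of
Theorem~\ref{thm:risk}(a) is attained.

\paragraph{Mutual information.} Take $\alpha=0$ and $\eps>0$. The flank $\Theta$ containing $S$ is uniform on $2N$ values.
If $\log\log N=o(R)$, then $e^{-cR}\log2N\to0$, and Fano's inequality gives $I(\Theta;\vec r)\ge\log2N-o(1)$. Given the
flank, $U=2\sqrt R\,\psi(T)$ with $T$ uniform. The Gaussian upper bound on conditional entropy then gives
\[
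I(S;\vec r\mid\Theta)\ge H(U)-\tfrac12\log\big(2\pi e\,\E(2\sqrt{r_n}-U)^2\big)
=\log(2\sqrt R)+\int_0^1\log\psi'-\tfrac12\log(2\pi e)-o(1).
\]
As $\nu\to1$, the integral tends to $H(X)=\frac12\log(\pi e/2)$. Adding the two informations shows that the bound of
Theorem~\ref{thm:info}(a) is attained.

\section{Information and error within a window}\label{app:window}
For a regular population, write $u_n=2\sqrt{h_n}$ and $u=(u_1,\dots,u_N)$. Call an interval $A$ a
\emph{$(W,\eta,L)$-window} if
\[
\sum_n\int_A|u_n'|\le W,\qquad\sum_n\int_A|u_n'|\,\one\{u_n\le L\}\le\eta .
\]

\begin{lemma}\label{lem:window}
Given $q,\eps>0$, there are $W\ge1/\eps$ and $\eta,L>0$ such that the following hold on every $(W,\eta,L)$-window $A$ of
every regular population.
\begin{enumerate}
\item[(i)] If $S$ is uniform on $A$, every decoder has $\E|\hat s-S|^q\ge(1-\eps)\,m_q(|A|/W)^q$.
\item[(ii)] For any distribution of $S$ on $A$, $I(S;\vec r)\le\log(W/\sqrt{2\pi e})+\eps$.
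\end{enumerate}
\end{lemma}

The proof uses four known ideas. The square-root approximation of Poisson by Gaussian observations is classical (see
\cite{Brown}). The testing argument in Step 2 is that of Ziv and Zakai \cite{ZZ}. Equation~\eqref{crude} below is a case of
a bound of G\'orecki et al.\ \cite{Gorecki}. We prove the versions of these that we need. We quote the fourth, from
Aishwarya and Li \cite[Theorem 1.7]{AL}: if $\Psi:\mathbb R^N\to\mathbb R^N$ is 1-Lipschitz, $\vec Y$ is a random vector,
and $\vec G$ is an independent standard Gaussian vector, then $H(\Psi(\vec Y)+\vec G)\le H(\vec Y+\vec G)$.

\begin{proof}
Let $P_s$ be the law of $\vec r$ given $s$. The Hellinger affinity of $P_s$ and $P_{s'}$ is
$\exp(-|u(s)-u(s')|^2/8)$. Their total variation distance therefore satisfies
\begin{equation}\label{tv}
\TV(P_s,P_{s'})\le\big(1-e^{-|u(s)-u(s')|^2/4}\big)^{1/2}\le\tfrac12|u(s)-u(s')| .
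\end{equation}
Let $\ell(s)\in[0,W]$ be the integral of $\sum_n|u_n'|$ from the left end of $A$ to $s$. Then
$|u(s)-u(s')|\le|\ell(s)-\ell(s')|$.

\emph{Step 1: Gaussian simulation.} Given $W$ and $\zeta>0$, we choose $\eta$ and $L$, independently of $N$, so that a
randomized map not depending on $s$ turns $u(s)+\vec G$ into a vector $\vec r\,'$ whose law is within $\zeta$ of $P_s$, for
every $s\in A$.

Call a neuron fast if $\int_A|u_n'|>\eta$, and slow otherwise. There are at most $W/\eta$ fast neurons. By the second
window condition, each of them exceeds $L$ somewhere in $A$, and hence stays at or above $L-\eta$ throughout $A$. For a
fast neuron, output $\lfloor(u_n(s)+G_n)^2/4\rfloor$. Let $\delta(L)$ be the supremum, over $2\sqrt m\ge L$, of the total
variation distance between $\lfloor(2\sqrt m+G)^2/4\rfloor$ and a Poisson variable of mean $m$. Then $\delta(L)\to0$ as
$L\to\infty$. Indeed, both mass functions equal $(1+o(1))(2\pi m)^{-1/2}e^{-(j-m)^2/2m}$, uniformly for
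$|j-m|=O(\sqrt m)$, by direct calculation and Stirling's formula.

For the slow neurons, draw Poisson counts with the rates at a fixed $s_0\in A$. Their squared displacements
$(u_n(s)-u_n(s_0))^2$ sum to at most $\eta W$. By Eq.~\eqref{tv}, the total error is at most
\[
\tfrac12\sqrt{\eta W}+(W/\eta)\,\delta(L-\eta).
\]
This is below $\zeta$ if we choose $\eta$ small and then $L$ large.

\emph{Step 2: error.} Rescale $A$ to $[0,W]$, and let $\bar\Phi(z)=\PP(G>z)$. By Step 1, for $0<z<W/2$ and
$0\le s\le W-2z$,
\[
P_s(\hat s\ge s+z)+P_{s+2z}(\hat s<s+z)\ge1-\TV(P_s,P_{s+2z})\ge2\bar\Phi\Big(\frac{\ell(s+2z)-\ell(s)}2\Big)-2\zeta .
\]
Integrate over $s$. The left side has integral at most $W\,\PP(|\hat s-S|\ge z)$, and
$\int_0^{W-2z}(\ell(s+2z)-\ell(s))\ud s\le2zW$. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, Jensen's
inequality gives
\[
\PP(|\hat s-S|\ge z)\ge\Big(1-\frac{2z}W\Big)\,2\bar\Phi\Big(\frac z{1-2z/W}\Big)-2\zeta .
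\]
Integrate against $qz^{q-1}$ over $[0,z_0]$. Because $m_q=\int_0^\infty2qz^{q-1}\bar\Phi(z)\ud z$, a large enough $z_0$
gives (i) for all large $W$ and small $\zeta$.

\emph{Step 3: Gaussian information.} The vector $u(S)$ is a 1-Lipschitz function of $(\ell(S),0,\dots,0)$. This function
extends to $\mathbb R^N$ by projecting onto the segment on which it is defined. The theorem of Aishwarya and Li gives
\[
I(S;u(S)+\vec G)\le H(\ell(S)+G)-\tfrac12\log(2\pi e).
\]
Bound the entropy by the cross-entropy with the density proportional to $\exp(-\mathrm{dist}(y,[0,W])/\sqrt W)$. This gives
$H(\ell(S)+G)\le\log(W+2\sqrt W)+W^{-1/2}$. For large $W$, the Gaussian information is thus at most
$\log(W/\sqrt{2\pi e})+\eps/2$.

\emph{Step 4: Poisson information.} Split $A$ into $M$ intervals on each of which $\ell$ increases by at most $W/M$, and
let $\Lambda$ index the one containing $S$. For increasing points $t_1,\dots,t_j$ of one such interval,
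\[
\max_iP_{t_i}(\vec r)\le P_{t_1}(\vec r)+\sum_{i<j}\big(P_{t_{i+1}}(\vec r)-P_{t_i}(\vec r)\big)_+ .
\]
By Eq.~\eqref{tv} and monotone convergence, $\sum_{\vec r}\sup_sP_s(\vec r)\le1+W/(2M)$, with the supremum over that
interval. Information is at most the average divergence of $P_S$ from any fixed law. Using the law proportional to
$\sup_sP_s$, we get
\begin{equation}\label{crude}
I(S;\vec r\mid\Lambda)\le\log\big(1+W/(2M)\big).
\end{equation}
Next, couple $\vec r$ and $\vec r\,'$ given $S$ so that they differ with probability at most $\zeta\le1/2$. Apply the chain
rule to $\vec r\,'$, the indicator of $\vec r\ne\vec r\,'$, and $\vec r$, in that order. With $H_2$ the binary entropy,
\[
I(\Lambda;\vec r)\le I(\Lambda;\vec r\,')+H_2(\zeta)+\zeta\log M\le I(S;u(S)+\vec G)+H_2(\zeta)+\zeta\log M .
\]
Adding Eq.~\eqref{crude} gives (ii) for large $M$ and then small $\zeta$. Both parts hold when the constants are chosen in
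the order $z_0,W,M,\zeta,\eta,L$.
\end{proof}

\section{Converse bounds and thresholds for the exact objectives}\label{app:exact}
\paragraph{Reduction to regular populations.} Interpolate each $x_n$ linearly on a grid containing $0$, $1$ and all the
$s_n$. This preserves unimodality and the preferred stimuli. As the grid is refined, the curves converge boundedly and
almost everywhere, so a scale factor tending to one restores the budget. The joint law of $(S,\vec r)$ converges in total
variation. Hence $\mathcal E_q$ converges, and by lower semicontinuity no information is lost in the limit. We may
therefore replace each member of a sequence by a regular population with the same $\mu_N$, changing $\rho$ by $o(1)$ in
mean and worsening the objective by as little as we wish. It suffices to treat regular populations.

\paragraph{Partition into windows.} In Lemma~\ref{lem:window}, let $\eps\to0$ so slowly as $R\to\infty$ that
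$LW/\eta+W^2=o(\sqrt R)$. (For Theorem~\ref{thm:info}, take any $q$.) Define a measure on $[0,1]$ by
\[
\tau(\mathrm ds)=\Big[\sum_n|u_n'|+\frac W\eta\sum_n|u_n'|\,\one\{u_n\le L\}+c_0\Big]\ud s ,
\]
where $c_0\in[NW^2,NW^2+W)$ is chosen to make the total mass a multiple of $W$. Cut $[0,1]$ into intervals $A_j$ with
$\tau(A_j)=W$. Each is a $(W,\eta,L)$-window. Its length is at most $1/(NW)=o(1)$, and $\rho$ varies on it by at most
$W/(2\sqrt R)=o(1)$. Set
\[
\sigma=\frac{W}{4N\sqrt R\,|A_j|}\quad\text{on }A_j .
\]
The first term in the density of $\tau$ is $4N\sqrt R\,v$. By Eq.~\eqref{cross}, the other two have total mass at most
$2NLW/\eta+c_0=o(N\sqrt R)$. Therefore
\begin{equation}\label{mass}
\int_{A_j}\sigma=\int_{A_j}v+e_j,\qquad e_j\ge0,\qquad\sum_je_j=o(1).
\end{equation}
The function $(1+\rho^2)^{-b}$ varies by a bounded factor on each window, so Eqs.~\eqref{mass} and \eqref{crosspop} give
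Eq.~\eqref{S1}. If a test function vanishes for $y\ge M$, then for all $s,s'$ in one window,
\[
\varphi(s',\rho(s'))\le\varphi(s,\rho(s))+o(1)\,\one\{\rho(s)\le M+1\},
\]
uniformly over the windows. The same two equations then give Eq.~\eqref{S2}. Thus Proposition~\ref{prop:key} applies to
$\sigma$. Let $J$ index the window containing $S$.

\paragraph{Proof of Theorem~\ref{thm:risk}.} Given $J$, the density of $S$ is within a factor $1+o(1)$ of the uniform
density on $A_J$. By Lemma~\ref{lem:window}(i),
\[
\mathcal E_q\ge(1-o(1))\,m_q\,\E(|A_J|/W)^q=(1-o(1))\,m_q(4N\sqrt R)^{-q}\,\E\sigma^{-q}.
\]
Here $\sigma^{-q}=-qf(\sigma)$, $C=-qf_*$, and $(4N\sqrt R)^{-q}C=(F_\alpha^*)^{-q/2}$. The bound in
Proposition~\ref{prop:key} gives (a), and its equality case gives (c).

Appendix~\ref{app:build} gives sufficiency in (b). For necessity, take a sequence that attains the bound, and fix
$\delta>0$. By (c), the events $\{S<1/3,\ \rho<\delta\}$ and $\{S>2/3,\ \rho<\delta\}$ both eventually have probability at
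least some $c_\delta>0$. On either event, the response is silent with probability at least $e^{-\delta^2R}$. On one of
them, $\hat s(\vec0)$ is at least $1/6$ from $S$. Hence $\mathcal E_q\ge6^{-q}c_\delta e^{-\delta^2R}$. Since
$\mathcal E_q=O(N^{-q})$, we get $q\log N\le\delta^2R+O(1)$. As $\delta$ is arbitrary, $\log N=o(R)$. \qed

\paragraph{Proof of Theorem~\ref{thm:info}.} We have $\PP(J=j)=(1+o(1))\,p(s)|A_j|$, uniformly in $j$ and $s\in A_j$.
Hence
\[
H(J)=H(S)+\log(4N\sqrt R/W)+\E\log\sigma+o(1).
\]
Also $I(S;\vec r)=H(J)-H(J\mid\vec r)+I(S;\vec r\mid J)$. Using Lemma~\ref{lem:window}(ii) and
$f_*=\frac12\log(\pi e/2)-H(S)$, we obtain
\begin{equation}\label{master}
I(S;\vec r)+H(J\mid\vec r)\le\log(2N\sqrt R)+(\E\log\sigma-f_*)+o(1).
\end{equation}
Proposition~\ref{prop:key} with $\alpha=0$ gives (a) and (c).

Appendix~\ref{app:build} gives sufficiency in (b). For necessity, take a sequence that attains the bound. By
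Eq.~\eqref{master}, $H(J\mid\vec r)\to0$. Suppose that $\log\log N\ge2\delta^2R$ along a subsequence, for some $\delta>0$.
Then $N\to\infty$ along it, and (c) shows that the probability of silence satisfies
\[
\pi_0=\E e^{-R\rho^2}\ge c_\delta e^{-\delta^2R}.
\]
Each window eventually has probability at most $1/N$, so $\PP(J=j\mid\vec r=\vec0)\le1/(N\pi_0)$. It follows that
\[
H(J\mid\vec r)\ge\pi_0\log(N\pi_0)\ge\pi_0\log N-1/e\ge c_\delta e^{\delta^2R}-1/e\longrightarrow\infty,
\]
a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{Attneave} F.~Attneave. Some informational aspects of visual perception. \emph{Psychological Review}, 61, 1954.
\bibitem{Barlow} H.~B. Barlow. Possible principles underlying the transformations of sensory messages. In \emph{Sensory
Communication}. MIT Press, 1961.
\bibitem{Laughlin} S.~Laughlin. A simple coding procedure enhances a neuron's information capacity. \emph{Zeitschrift
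f\"ur Naturforschung C}, 36, 1981.
\bibitem{Brunel} N.~Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. \emph{Neural
Computation}, 10, 1998.
\bibitem{GS12} D.~Ganguli and E.~P. Simoncelli. Implicit embedding of prior probabilities in optimally efficient neural
populations. arXiv:1209.5006, 2012.
\bibitem{GS14} D.~Ganguli and E.~P. Simoncelli. Efficient sensory encoding and Bayesian inference with heterogeneous
neural populations. \emph{Neural Computation}, 26, 2014.
\bibitem{WeiStocker} X.-X. Wei and A.~A. Stocker. Mutual information, Fisher information, and efficient coding.
\emph{Neural Computation}, 28, 2016.
\bibitem{Morais} M.~Morais and J.~W. Pillow. Power-law efficient neural codes provide general link between perceptual bias
and discriminability. In \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{WSL} Z.~Wang, A.~A. Stocker, and D.~D. Lee. Optimal neural tuning curves for arbitrary stimulus distributions:
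Discrimax, infomax and minimum $L_p$ loss. In \emph{Advances in Neural Information Processing Systems}, 2012.
\bibitem{WWSL} Z.~Wang, X.-X. Wei, A.~A. Stocker, and D.~D. Lee. Efficient neural codes under metabolic constraints. In
\emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{Yerxa} T.~E. Yerxa, E.~Kee, M.~R. DeWeese, and E.~A. Cooper. Efficient sensory coding of multidimensional
stimuli. \emph{PLoS Computational Biology}, 16, 2020.
\bibitem{Bethge} M.~Bethge, D.~Rotermund, and K.~Pawelzik. Optimal short-term population coding: When Fisher information
fails. \emph{Neural Computation}, 14, 2002.
\bibitem{Berens} P.~Berens, A.~S. Ecker, S.~Gerwinn, A.~S. Tolias, and M.~Bethge. Reassessing optimal neural population
codes with neurometric functions. \emph{PNAS}, 108, 2011.
\bibitem{Harel} Y.~Harel and R.~Meir. Optimal multivariate tuning with neuron-level and population-level energy
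constraints. arXiv:1911.12656, 2019.
\bibitem{Shao} S.~Shao, M.~Meister, and J.~Gjorgjieva. Efficient population coding of sensory stimuli. \emph{Physical
Review Research}, 5:043205, 2023.
\bibitem{Kim} J.~H.~J. Kim, I.~Fiete, and D.~J. Schwab. Superlinear precision and memory in simple population codes.
arXiv:2008.00629, 2020.
\bibitem{LYZ} E.~Lutwak, D.~Yang, and G.~Zhang. Moment-entropy inequalities. \emph{Annals of Probability}, 32, 2004.
\bibitem{Lapidoth} A.~Lapidoth and S.~M. Moser. On the capacity of the discrete-time Poisson channel. \emph{IEEE
Transactions on Information Theory}, 55, 2009.
\bibitem{Brown} L.~D. Brown, A.~V. Carter, M.~G. Low, and C.-H. Zhang. Equivalence theory for density estimation, Poisson
processes and Gaussian white noise with drift. \emph{Annals of Statistics}, 32, 2004.
\bibitem{ZZ} J.~Ziv and M.~Zakai. Some lower bounds on signal parameter estimation. \emph{IEEE Transactions on Information
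Theory}, 15, 1969.
\bibitem{Gorecki} W.~G\'orecki, X.~Lu, C.~Macchiavello, and L.~Maccone. Mutual information bounded by Fisher information.
arXiv:2403.10248, 2024.
\bibitem{AL} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.
\end{thebibliography}

\end{document}
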